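# Sim-Watchdog in the Loop: Tuning a Single Online Threshold Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Sim-Watchdog framework of Yan and Eidenbenz tunes a detection threshold by binary search, which works because true labels drive the detector during training. Once deployed, the detector is driven by its own decisions. We show that, unless P = NP, its best detection rate under a false positive budget cannot be approximated within any factor in polynomial time, even with one threshold, unweighted graphs and Jaccard similarity as the only measure. This holds with at least three orders for thresholds in [2, 4], and with at least five orders for unrestricted thresholds. On sequences of n graphs of unrestricted size, feedback also raises the pseudo-dimension of threshold tuning from O(log n) to Θ(n). In contrast, a single threshold in a fixed positive range can be optimized in polynomial time if either of the detector's two feedback paths is removed, or if the scores are polynomially bounded integers.**

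## I. Introduction

Many anomaly detectors raise an alarm when a score lies more than θ standard deviations from the mean of past normal scores. Sim-Watchdog [1] applies this rule to dynamic graphs, where the score is the similarity between a new graph and the most recent normal one. It chooses θ by the Neyman-Pearson criterion. Theorem 1 of [1] shows that the detection and false positive rates on the training data are monotone in θ, so binary search finds a good threshold.

The detector that is trained differs from the one that is deployed. True labels are unavailable online, and Sim-Watchdog substitutes its own decisions. This creates two feedback paths: a decision determines which graph becomes the next reference, and it determines which scores enter the mean and standard deviation. A natural improvement of [1] would be to replay the online detector on the labeled history and choose the threshold under which it performs best. Only one real number has to be found, and each replay is cheap. We ask whether this improvement can be carried out efficiently.

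We make three contributions. **(1)** We prove that it is NP-hard to decide whether any threshold detects any anomaly, for Jaccard similarity on unweighted star graphs. This requires three orders for thresholds in [2, 4] and five for unrestricted thresholds. If the detector takes a new reference whenever it runs out of orders, then two and four suffice. The experiments in [1] use two. **(2)** We show that, on sequences of n exponentially large graphs, one threshold can produce $2^{\Omega(n)}$ different alarm patterns, and that the pseudo-dimension is Θ(n). **(3)** We give a polynomial-time algorithm for a single threshold in three cases: the statistics do not depend on the decisions; the scores are polynomially bounded integers; or the reference is fixed and the threshold lies in a fixed positive range. In the last case, we construct an example showing that the algorithm needs a bound on the range.

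Section II reviews earlier work, and Section III defines the problem. Section IV states the lower bounds, Section V treats the tractable cases, and Section VI concludes. The two main constructions are in the appendices.

## II. Related Work

The closest work is [1]. Its hardness results concern choosing among many similarity measures whose decisions are given in advance. Its dual selection problem contains Red-Blue Set Cover, for which stronger lower bounds are known [2, 3]. Those problems are trivial with one measure. Ghafouri *et al.* [4] compute optimal intrusion detection thresholds by dynamic programming in a different model. Self-updating detectors have been studied under poisoning attacks [5] and for the decay of self-calibrated cutoffs [6]. We know of no earlier result on the computational complexity of tuning them.

Gupta and Roughgarden [7] formulated parameter tuning as a learning problem. Balcan *et al.* [8] showed that a one-parameter family of linkage clustering algorithms has pseudo-dimension Θ(n). Theorem 2 is an analogue of their result, and its upper bounds use the standard counting argument from these works. Exponentially many breakpoints are also known for the Lasso path [9], and $n^{\Omega(\log n)}$ for parametric shortest paths [10]. Breakpoint counts alone do not imply that optimization is hard.

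We borrow two ideas. Extracting many bits from one real parameter is a standard device in VC-dimension lower bounds [11]. Wojtczak [12] used fractions with small prime denominators to make numerical problems strongly NP-hard. The new difficulty is that our arithmetic must be performed by a fixed detector, whose sums of squares only grow and so dilute what has been stored in them.

## III. Problem Formulation

An instance is a sequence of graphs $G_1,\dots,G_n$, each labeled normal or anomalous. We fix a maximum order $o_{max}$ and one similarity measure s with rational, efficiently computable values. The first $\alpha\ge o_{max}+2$ graphs are normal and are accepted.

For thresholds $\theta=(\theta_1,\dots,\theta_{o_{max}})$, the online detector of [1, Section IV-C] processes $G_t$, $t>\alpha$, as follows. Let $G_{t-o}$ be the last accepted graph. Let $X_o$ be the multiset of scores $s(G_u,G_{u-o})$ over all $u<t$ for which both graphs were accepted. Let $\mu$ and $\sigma$ be its mean and sample standard deviation. The detector *flags* $G_t$ if

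$$|s(G_t,G_{t-o})-\mu|>\theta_o\,\sigma, \tag{1}$$

and *accepts* it otherwise. For $o>o_{max}$, [1] suggests inspection and retraining. In that case we accept $G_t$ and call the event a *restart*.

Let $d(\theta)$ and $w(\theta)$ be the fractions of anomalous and normal graphs after time α that are flagged. Given a range Θ and a budget ρ, the **Online Threshold Selection (OTS)** problem is

$$\operatorname{argmax}_{\theta\in\Theta^{o_{max}}}\ d(\theta)\qquad\text{subject to: } w(\theta)\le\rho. \tag{2}$$

In the *single-threshold* version, all $\theta_o$ are equal.

The *output* of a threshold is the set of graphs that it flags. Once the decisions before time t are fixed, test (1) is monotone in the threshold. By induction on t, the single thresholds that give any one output form an interval.

## IV. Hardness of Online Threshold Selection

### A. Inapproximability

**Theorem 1:** Let s be the Jaccard similarity of edge sets. Fix $\rho\in(0,1)$ and either

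- (i) $o_{max}\ge2$ and $\Theta=[2,4]$, or
- (ii) $o_{max}\ge4$ and $\Theta=[0,\infty)$.

Given a sequence of unweighted stars with one anomaly, it is NP-hard to distinguish between the following cases:

- some single threshold in Θ has $d(\theta)=1$;
- every $\theta\in\Theta^{o_{max}}$ has $d(\theta)=0$.

In these instances every $\theta\in\Theta^{o_{max}}$ has $w(\theta)\le\rho$. No restart occurs if $o_{max}\ge3$ in (i), or if $o_{max}\ge5$ in (ii).

Appendix A contains the proof. It follows that, in these settings, neither version of OTS has a polynomial-time approximation within any factor unless P = NP. For the dual problem, which minimizes w subject to a positive lower bound on d, even feasibility is NP-hard.

The reduction makes the detector run a binary search on its own threshold, and it interprets the digits found as a candidate solution to Subset Sum. Each decision selects a reference graph, which determines the scores recorded next. These scores move the acceptance boundary into position for the next digit. To overcome dilution, we store the digits in a direction that has almost no effect on the boundary, and we adjust the mean so that this small effect stays constant.

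### B. Learning the Threshold

One may also try to learn a threshold from sample sequences. The standard complexity measure for this task is the *pseudo-dimension* [7, 8]. Here it is the largest number of instances, each with a target detection rate, such that every subset of them is exactly the set of instances that meet their targets under some threshold.

**Theorem 2:** Fix $o_{max}\ge2$, Jaccard similarity and a single threshold in $[2,4]$. On sequences of n graphs, the online detection rate has pseudo-dimension Θ(n), and one sequence can have $2^{\Omega(n)}$ outputs. The lower bounds use graphs with $2^{O(n)}$ edges. The training detection rate of [1, Eq. (3)] has pseudo-dimension $O(\log n)$.

*Proof:* Suppose that the detection rate of every instance is piecewise constant with at most p intervals. Then m instances divide the range into at most mp intervals, so shattering them requires $2^m\le mp$. Online we have $p\le2^n$. In training each decision changes at most once as θ grows, so $p\le n+1$. This gives both upper bounds. The lower bounds are proved at the end of Appendix A. □

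## V. Tractable Cases

This section concerns a single threshold. Algorithm 1 enumerates all outputs. It works with $\theta^2$, so its split points are rationals of polynomial length. Its running time is polynomial in the input length and the number of outputs.

**Algorithm 1** Exact single-threshold selection

1. Start with the interval $\{\theta^2:\theta\in\Theta\}$ and the detector's state at time α.
2. For $t=\alpha+1,\dots,n$, split each current interval at the point, if any, where its decision on $G_t$ changes. Update the state of each part.
3. Among the intervals with $w\le\rho$, return one with the largest d, or report that there is none.

### A. Fixed Statistics or Integer Scores

**Theorem 3:** There are at most $n\,o_{max}+1$ outputs if the statistics in (1) do not depend on the decisions, for example if they are frozen or computed from true labels. For the unmodified detector, there are $O(n^3H^4)$ outputs if all scores are integers of absolute value at most $H\ge1$.

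*Proof:* In the first case, a split point is determined by t and o. In the second, it is determined by the current score and by the size, sum and sum of squares of $X_o$. □

Test (1) is invariant under affine changes of the scores. Theorem 3 therefore covers Dice similarity on graphs with equal numbers of edges. The graphs in Theorem 1 have equal numbers of edges, so on them Dice is easy and Jaccard is hard, although each is an increasing function of the other.

### B. Fixed Reference

Suppose instead that every graph is compared with one fixed reference. We obtain the *running filter*. It receives numbers $x_1,\dots,x_n$ and accepts the first $\alpha\ge2$. It accepts a later number exactly when that number lies within θ sample standard deviations of the mean of those accepted so far.

**Theorem 4:** For fixed $0<\theta_-\le\theta_+$, the running filter has $n^{O(1+\theta_+^2)}$ outputs over $\theta\in[\theta_-,\theta_+]$.

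*Proof:* We show that nearby thresholds with different outputs end in well separated states. Let N, A, B be the count, sum and sum of squares of the accepted numbers, and let $V=B-A^2/N$. If $V=0$ initially, there is one output. Otherwise, normalize so that initially $A=0$ and $V=1$.

An acceptance multiplies V by a factor between 1 and $1+\theta_+^2/(N-1)$. Hence $1\le V\le(en)^{\theta_+^2}$ throughout. Every accepted number therefore has absolute value at most $H=1+n\theta_+(en)^{\theta_+^2/2}$.

With $\tau=\theta^{-2}$, the acceptance condition rearranges to

$$f(x):=\frac{(A-Nx)^2}{B-2xA+Nx^2}\ \le\ \kappa(N,\tau):=\frac{N^2}{N+\tau(N-1)}.$$

Accepting x does not change $f(x)$. The denominator of f is at least $V\ge1$, and $f\le N$. For $N\ge2$, differentiation gives $|\partial_\tau\kappa|\le n$ and $\partial_N\kappa\ge(1+\tau)^{-2}\ge2\gamma$, where $\gamma=\frac12(1+\theta_-^{-2})^{-2}$.

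Consider two runs with different outputs, equal final counts and $|\tau-\tau'|\le\gamma/n$. Let t be the last time at which they disagree, and suppose that the first run accepts $x_t$. Just after time t they have the same count N, and in these states

$$f(x_t)\le\kappa(N-1,\tau),\qquad f'(x_t)>\kappa(N,\tau')\ge\kappa(N-1,\tau)+\gamma,$$

where primes refer to the second run. The bounds above also give

$$|f(x_t)-f'(x_t)|\le6nH\,(|A-A'|+|B-B'|).$$

Thus $|A-A'|+|B-B'|>\gamma/(6nH)$, and these differences persist to the end.

An output is therefore determined by its final count, the cell of τ in a grid of width $\gamma/n$, and the cell of the final $(A,B)$ in a grid of width $\gamma/(12nH)$. Since $|A|\le nH$ and $0\le B\le nH^2$, the bound follows. □

Appendix B shows that no polynomial bound holds when the range is unrestricted.

## VI. Conclusions

Unless P = NP, the efficient training procedure of [1] cannot be extended to the detector that is deployed, even approximately. The hardness of tuning a single threshold in $[2,4]$ needs both feedback paths, and it disappears for polynomially bounded integer scores.

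These are worst-case results. The good thresholds in our instances occupy exponentially short intervals, and we make no claim about typical traffic. We leave open the complexity of OTS with unrestricted thresholds and fewer than four orders, and that of tuning the running filter over an unrestricted range.

## References

[1] G. Yan and S. Eidenbenz. Sim-Watchdog: Leveraging temporal similarity for anomaly detection in dynamic graphs. In *ICDCS*, 2014.

[2] R. D. Carr, S. Doddi, G. Konjevod, and M. Marathe. On the red-blue set cover problem. In *SODA*, 2000.

[3] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213, 2023.

[4] A. Ghafouri, W. Abbas, A. Laszka, Y. Vorobeychik, and X. Koutsoukos. Optimal thresholds for anomaly-based intrusion detection in dynamical environments. arXiv:1606.06707, 2016.

[5] M. Kloft and P. Laskov. Security analysis of online centroid anomaly detection. arXiv:1003.0078, 2010.

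[6] When a network intrusion detector calibrates its threshold on its own non-alerts. arXiv:2612.33675, 2026.

[7] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46(3), 2017.

[8] M.-F. Balcan, V. Nagarajan, E. Vitercik, and C. White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. In *COLT*, 2017.

[9] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[10] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[11] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[12] D. Wojtczak. On strong NP-completeness of rational problems. In *CSR*, 2018.

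[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

## Appendix A: Proofs of Theorems 1 and 2

Let $r=2$ in case (i) and $r=4$ in case (ii). We call $X_r$ the *register*. The *moments* of a multiset are its sum and its sum of squares. Distances between vectors are in the maximum norm.

### A. The Graphs and Their Scores

Let L be a large integer. All graphs are stars with a common center and $51L$ edges, and every edge belongs to at most two graphs. We prescribe the overlaps as follows.

- Graphs r steps apart share at most $6L$ edges.
- Graphs fewer than r steps apart share one edge or none. A pair that shares one is called *blocked*.
- All other pairs share no edge.

A graph has at most $12L+6$ shared edges, so any such prescription can be completed with private edges.

If $G_{t-r}\cup G_t$ has h edges, the score of this pair is $102L/h-1$. By affine invariance, we may replace this score by the *value*

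$$y_t=y(h)=147\,(100L/h-1).$$

We can choose each $h\in[96L,102L]$ independently. We use the *probe value* $y(98L)=3$, the *far value* $y(96L)=6.125$, and the *central values* $y(h)$ for $99L\le h\le101L$. Central values lie in $(-1.5,1.5)$. Unless stated otherwise, $y_t=0$.

**Lemma 1:** There is a constant C such that the following hold for all large L, all integers m and all $(A,B)$ within 20 of $(0,m)$.

- (a) If $m\ge CL^3$, some m central values have moments within $2^{-L}$ of $(A,B)$. For rational A and B, they can be found in time polynomial in m and the input length.
- (b) If $m\ge C$, some m central values have moments within $Cm/L$ of $(A,B)$.

*Proof:* (a) Write $\nu(y)=(1,y,y^2)$. Call the central values $147/99$, $0$ and $-147/101$ *anchors*. Their vectors ν are rational, linearly independent and do not depend on L. The lattice they generate therefore contains $D\mathbb Z^3$ for an absolute positive integer D. Direct calculation shows that $(1,0,1)$ is a combination of these vectors with all coefficients above $1/5$.

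Let p range over the primes in $[99L,101L]$, and let P be their product. The prime number theorem gives $P\ge e^L$ for large L. None of these primes divides $E=14700L$. We take $n_p=D(c_p+pc_p')$ copies of $y(p)=E/p-147$, where $0\le c_p,c'_p<p$.

The shift $y\mapsto y+147$ induces a unimodular integer map on the vectors ν. This map sends $(0,A,B)$ to $(0,A,B+294A)$. It sends $\sum_pn_p\nu(y(p))$ to a vector congruent modulo $D\mathbb Z^3$ to

$$D\left(0,\ \sum_p\frac{Ec_p}{p},\ \sum_p\frac{E^2c_p}{p^2}+\sum_p\frac{E^2c'_p}{p}\right).$$

By the Chinese remainder theorem, each of $\sum_p Ec_p/p$ and $\sum_p E^2c'_p/p$ can be made congruent modulo 1 to any multiple of $1/P$. Choose first the $c_p$ and then the $c'_p$, so that the displayed vector is within $D/P$ of $(0,A,B+294A)$ modulo $D\mathbb Z^3$.

Since $(m,0,0)=m\nu(0)$, the vector

$$(m,A,B)-\sum_pn_p\nu(y(p))$$

is now within $O(1/P)$ of an integer combination of the anchor vectors, with no error in the first coordinate. This vector differs from $m(1,0,1)$ by $O(1+\sum_p n_p)=O(L^3)$. Each coefficient of the combination is thus at least $m/5-O(L^3)$, which is nonnegative for large C. Add the anchors with these multiplicities. The total count is m, and the error is $O(1/P)\le2^{-L}$. All steps take polynomial time.

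(b) Put $m_1=\lfloor m/2\rfloor$, $m_2=m-m_1$ and $v=B/m-(A/m)^2$. Take $m_1$ copies of $A/m+\sqrt{vm_2/m_1}$ and $m_2$ copies of $A/m-\sqrt{vm_1/m_2}$. These have moments $(A,B)$, and for large m they lie within 0.1 of $\pm1$. Rounding to central values changes each by $O(1/L)$. □

### B. Programming the Detector

A *probe* is an application of test (1) at order r to the value 3. We write $b_i=1$ if the i-th probe accepts, and $b_i=0$ if it flags.

**Lemma 2:** Let $K\ge2$, $M\ge\max\{3,o_{max}\}$ and $N_i=(99+i)(M+1)$. Suppose that, for $m\in\{M,M+1,N_1\}$, every vector within 20 of $(0,m)$ is within $\zeta\le1/K$ of the moments of some m central values. Let $P_1,\dots,P_K$ and $\Delta_1,\dots,\Delta_{K-1}$ be vectors with $\|P_i-(0,N_i)\|\le2$ and $\sum_j\|\Delta_j\|\le1$.

Then there is a sequence of $O(KM)$ graphs with one anomaly such that, for every $\theta\in\Theta^{o_{max}}$:

1. Probes $1,\dots,K-1$ occur at fixed times, and probe K occurs exactly when $b_{K-1}=1$.
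2. At probe i, the register has $N_i$ entries and moments within $i\zeta$ of $P_i+\sum_{j<i}b_j\Delta_j$.
3. The anomaly is flagged exactly when $b_{K-1}=1$ and $b_K=0$.

The last accepted graph is never more than $r+1$ steps back.

*Proof:* We identify graphs with their times and put $\alpha=N_1+r$.

*Moves.* For each $u\ge\alpha$, we will block the pairs $(u,u+1),\dots,(u,u+j)$ for some $0\le j<r$. By induction on time, every $X_o$ with $o\ne r$ then contains only zeros. Indeed, while this holds, a test at such an order flags exactly the blocked pairs. So if u is accepted, all of $u+1,\dots,u+j$ are flagged, and no blocked pair is recorded.

We can therefore assign to u one of the following moves, which takes effect if u is accepted.

- *Step:* Block nothing. The next accepted graph is $u+1$.
- *Test:* Take $j=r-1$. The value $y_{u+r}$ is compared with the register. The next accepted graph is $u+r$ if it passes, and $u+r+1$ otherwise.
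- *Jump of length 2 or 3:* For $r=4$, take $j=1$ or $j=2$, respectively. For $r=2$, use a test with a central or far value, respectively.

Jumps for $r=2$ work for all $\theta_2\in[2,4]$, provided that the register satisfies

$$|\mu|\le0.1,\qquad0.9\le\sigma\le1.1. \tag{3}$$

We verify (3) below. Every time that is assigned no other move is assigned a step.

*Stages.* Choose the $N_1$ initial values $y_{r+1},\dots,y_\alpha$ to be central, with moments within ζ of $P_1$. Stage 1 starts at time α.

Suppose that stage $i\le K-2$ starts at time u. Put $J=M+r/2-1$ and $u'=u+r+2J+3$. Assign to u a test with $y_{u+r}=3$. This is probe i. According to its outcome, the accepted graphs follow one of two lanes:

$$\begin{aligned}b_i=1:&\quad u+r,\ u+r+2,\ \dots,\ u+r+2J,\ u';\\ b_i=0:&\quad u+r+1,\ u+r+3,\ \dots,\ u'.\end{aligned}$$

All moves within the lanes are jumps of length 2, except that lane 1 ends with a jump of length 3. The lanes meet only at $u'$, where stage $i+1$ starts.

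The value $y_t$ enters the register exactly when t and $t-r$ are both accepted. Lane 1 therefore records the probe value and M further values, all at even offsets from u. Lane 0 records $M+1$ values at odd offsets. For $r=2$, the far value is at time $u'-1$, which belongs to neither lane. Hence we can choose the recorded values of the two lanes independently. We take them central, with moments within ζ of

$$P_{i+1}-P_i\quad\text{in lane 0},\qquad P_{i+1}-P_i+\Delta_i-(3,9)\quad\text{in lane 1}.$$

These targets are within 20 of $(0,M+1)$ and $(0,M)$, respectively.

*The last stage.* In stage $K-1$, lane 1 records its values in the same way but ends at $u^*=u+r+2J$. Assign to $u^*$ a test with $y_{u^*+r}=3$. This is probe K. Lane 0 uses the value 0, jumps by 2 until time $u^*+r-1$, and then takes steps. Label $G_{u^*+r}$ as the only anomaly. Lane 0 accepts it, while lane 1 flags it exactly when $b_K=0$. No later graph is flagged.

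*Verification of (3).* Inductively, at probe i the moments are within 4 of $(0,N_i)$, and $N_i\ge400$. A stage adds at most $M+1\le N_i/100$ values, each of absolute value at most 3. Throughout the stage we therefore have $|\mu|\le0.04$ and $0.97\le\sigma^2\le1.11$. This proves (3) and completes the induction. □

*Remark:* In case (i), the other orders need not have zero variance. Let one initial pair at each order $o\ne r$, $o\le o_{max}$, share one edge. If $X_o$ has N entries, then $N\ge100$. A zero score lies $1/\sqrt N<2$ standard deviations from its mean, and a blocked score lies $(N-1)/\sqrt N>4$ standard deviations away. All decisions are unchanged.

### C. Storing Digits Without Dilution

If the register has N entries and moments $(A,B)$ near $(0,N)$, a probe accepts exactly when

$$\ln(\theta_r^2/9)\ \ge\ F_N(A,B):=\ln\frac{(N-1)\,(1-A/(3N))^2}{B-A^2/N},$$

where $\ln0=-\infty$. Put $\mathbf e=(3,-2)$ and $\mathbf f=(0,-1)$. The next lemma lets us give direction $\mathbf e$ the same effect at every probe, while the effect of $\mathbf f$ decays.

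**Lemma 3:** For $N\ge400$ and $0<g\le N^{-2}$, there are a point R within 1 of $(0,N)$ and a number $V\in[N-1,N]$ such that

$$F_N(R+a\mathbf e+a'\mathbf f)=ga+a'/V+O(a^2+a'^2)$$

for $|a|,|a'|\le1$. The implied constant is absolute. For rational g, the point R can be approximated in time polynomial in the input length and the number of bits requested.

*Proof:* For $1-1/(10N)\le\lambda\le1$, put

$$A=3N(1-1/\lambda),\qquad V=(N-1)/\lambda^2,\qquad R=(A,\ V+A^2/N).$$

Then $F_N(R)=0$, $|A|\le1/3$ and $N-1\le V\le N-3/4$. At R, the derivative of $F_N$ along $\mathbf f$ is $1/V$. The derivative along $\mathbf e$ is

$$-\frac{2\lambda}{N}+\frac{6A/N+2}{V}=\frac{20\lambda}{N-1}\left(\lambda-1+\frac1{10N}\right).$$

Over the range of λ, this increases from 0 to $2/(N(N-1))>g$. It therefore equals g at one λ, which bisection approximates. The second derivatives of $F_N$ are bounded by an absolute constant within distance 10 of $(0,N)$, so Taylor's theorem finishes the proof. □

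### D. The Reduction

*Proof of Theorem 1:* Consider an instance of the NP-complete Subset Sum problem [13], with positive integers $v_1,\dots,v_k$ and target $T>0$. Put $U=T+\sum_jv_j$ and $K=k+3$. For a large constant $C'$, take

$$L=2\lceil C'(k+\log_2U)\rceil,\qquad M=\lceil CL^3\rceil,$$

$$\delta=2^{-L/2},\qquad\zeta=\delta^2,\qquad g=N_K^{-2},\qquad\varepsilon=\frac{\delta}{2^{k+3}N_K^2U}.$$

Let $R_i$ and $V_i$ be given by Lemma 3 for $N_i$ and g, and put $c_i=1/(gV_i)$. Since $V_{i+1}-V_i\ge1$, we have

$$0<c_i\le N_K^2,\qquad c_i-c_{i+1}\ge1. \tag{4}$$

Define the following functions of the probe outcomes:

$$S_i=\sum_{j\le\min\{i-1,k\}}b_jv_j-T,\qquad a^*=\delta\Big(\sum_{j\le k}b_j2^{-j}+2^{-k-1}\Big),$$

$$a_i=\begin{cases}\delta\big(\sum_{j<i}b_j2^{-j}+2^{-i}\big),&i\le k,\\ a^*+\varepsilon/4,&i=k+1,\\ a^*-\varepsilon/4-b_{k+1}\delta,&i=k+2,\\ a^*+\varepsilon/4-b_{k+1}\delta,&i=k+3.\end{cases}$$

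The intended moments at probe i are $R_i+a_i\mathbf e+\varepsilon S_i\mathbf f$. They have the form $P_i+\sum_{j<i}b_j\Delta_j$, with

$$\Delta_j=\delta2^{-j}\mathbf e+\varepsilon v_j\mathbf f\ \ (j\le k),\qquad\Delta_{k+1}=-\delta\mathbf e,\qquad\Delta_{k+2}=0.$$

Round each $P_i$ to a rational vector within ζ, and apply Lemmas 1(a) and 2. Then append $O(KM/\rho)$ normal graphs whose moves are steps. They are always accepted, so $w\le\rho$ for every $\theta\in\Theta^{o_{max}}$. The construction takes polynomial time, and no restart occurs when $o_{max}>r$.

Let $x=g^{-1}\ln(\theta_r^2/9)$. By Lemmas 2 and 3, whenever probe i occurs,

$$b_i=1\iff x\ge a_i+\varepsilon c_iS_i+\eta_i, \tag{5}$$

where $\eta_i=O(KN_K^2\delta^2)$, uniformly over the earlier outcomes. Since $N_K=O(KL^3)$, we have

$$|\eta_i|/\varepsilon=O\big(KN_K^4U2^{k-L/2}\big)<1/8$$

for large $C'$. By (4), we also have $|\varepsilon c_iS_i|\le\delta2^{-k-3}$. Write $S=S_{k+1}=S_{k+2}=S_{k+3}$. It remains to prove two implications.

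**[1] A solution exists ⇒ some single threshold flags the anomaly.** For any $b^*\in\{0,1\}^k$, choose the single threshold for which

$$x=\delta\Big(\sum_{j\le k}b_j^*2^{-j}+2^{-k-1}\Big).$$

This threshold is $3e^{gx/2}\in[3,4]$. Suppose that $i\le k$ and that $b_j=b_j^*$ for all $j<i$. Then $x-a_i$ is at least $\delta2^{-k-1}$ if $b_i^*=1$, and at most $-\delta2^{-k-1}$ otherwise. The other two terms in (5) total less than $\delta2^{-k-1}$ in absolute value, so $b_i=b_i^*$.

Thus the first k outcomes are $b^*$, and $x=a^*$. If $b^*$ is a solution, then $S=0$, and (5) gives $(b_{k+1},b_{k+2},b_{k+3})=(0,1,0)$. The anomaly is flagged.

**[2] Some $\theta\in\Theta^{o_{max}}$ flags the anomaly ⇒ a solution exists.** By Lemma 2, $b_{k+2}=1$ and $b_{k+3}=0$. If $b_{k+1}=1$, then probe $k+1$ gives $x>a^*-\delta/4$, while probe $k+3$ gives $x<a^*-\delta/2$. Hence $b_{k+1}=0$. Now (5) gives

$$a^*+\varepsilon c_{k+2}S-3\varepsilon/8\ <\ x\ <\ a^*+\varepsilon c_iS+3\varepsilon/8\qquad(i=k+1,\ k+3).$$

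So $(c_{k+2}-c_i)S<3/4$ for both values of i. By (4), one of these coefficients is at least 1 and the other is at most −1. Since S is an integer, $S=0$, and $b_1,\dots,b_k$ is a solution. □

*Proof of the lower bounds in Theorem 2:* Use the same construction with $r=2$ and $v_1=\dots=v_k=T=1$, but apply Lemma 1(b). Take M to be a large constant and $\delta=2^{-C'k}$, and choose $L=2^{O(k)}$ so that $CN_1/L\le\zeta=\delta^2$. Then $N_K=O(k)$, the estimates for (5) still hold, and the sequence has length $O(k)$. We can thus take $k=\Omega(n)$ and pad to length n.

The first part of implication [1] shows that every $b^*\in\{0,1\}^k$ arises from a threshold in $[3,4]$. This gives $2^k$ outputs. Make k copies of the sequence, and in copy i label the graph tested by probe i as the only anomaly. Labels do not affect the online detector, so copy i has detection rate $1-b_i$. The k copies are therefore shattered. □

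## Appendix B: The Running Filter with Large Thresholds

The following theorem shows that Algorithm 1 can take superpolynomial time on the running filter when the range is unrestricted. It concerns the number of outputs and does not assert computational hardness.

**Theorem 5:** For infinitely many n, there is a sequence of n real numbers on which the running filter has $n^{\Omega(\log n)}$ outputs over thresholds in $[\sqrt n,10\sqrt n]$.

*Proof:* Let k be large, and put $q=2^k$, $N_0=q^4$, $n=2N_0$ and $C=N_0^4$. Define

$$\Lambda_0=1,\qquad\Lambda_i=C^5\Lambda_{i-1}^2,\qquad\varepsilon_i=\frac1{C\Lambda_{i-1}},\qquad\phi(j)=j+\frac{j^2}{N_0}.$$

For each digit vector $c\in\{0,\dots,q\}^k$, consider the run with $\theta^2=100n/\tau$, where

$$\tau=1+\sum_i\varepsilon_i\phi(c_i).$$

We have $\phi(c_i)\le2q$, $\tau\le1+N_0^{-2}$ and $2q\sum_{j>i}\varepsilon_j\le\varepsilon_i/100$. We will make all these runs produce different outputs.

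*Pairs.* Start with $\alpha=N_0$ numbers, half equal to 1 and half to −1. We then present $O(q^2)$ pairs $(y,-y)$, and finally pad with zeros. The *weight* of a pair is $y^2$.

Suppose that the mean is zero. If y is flagged, so is $-y$. If y is accepted, the new variance is at least $y^2/n$, so $-y$ is accepted too. The mean therefore remains zero between pairs.

Let N be the count and Q half the sum of squares. A pair is accepted exactly when its weight is at most

$$\psi(N)\,Q/\tau,\qquad\text{where }\psi(N)=\frac{200n}{N-1}\in[200,500]. \tag{6}$$

An accepted weight is added to Q. In particular, every weight at most Q is accepted. So once a pair is accepted, all lighter pairs are accepted afterward.

Suppose that all runs have $Q\ge G$. Using ℓ pairs with doubling weights, we can add any common positive amount up to $(2^\ell-1)G$ to all of them. We call this *growing*.

Call the runs *aligned at* $(G,a)$ if they have equal counts and run c has

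$$Q=G+\sum_ja_j\phi(c_j),\qquad\text{where }a_j\ge0\text{ and }2q\sum_ja_j\le G.$$

Initially they are aligned at $(N_0/2,0)$. Growing increases G and preserves alignment.

*Reading a digit.* Suppose that the runs are aligned at $(G,a)$ with count N, and that

$$a_j=\varepsilon_jG\ \ (j<i),\qquad 2q\sum_{j\ge i}a_j\le\varepsilon_iG/100. \tag{7}$$

For $Z\ge CG$, the operation Read$(i,Z)$ has three steps.

*Step 1:* Present the decreasing weights

$$x_j=\frac{\psi(N)\,G}{1+\varepsilon_i(\phi(j)-1/2)},\qquad j=1,\dots,q.$$

By (7), the digits before i cancel in $\tau-Q/G$, so this difference is within $\varepsilon_i/100$ of $\varepsilon_i\phi(c_i)$. Also $Q/G=1+O(N_0^{-2})$. Hence $\tau G/Q$ is within $\varepsilon_i/4$ of $1+\varepsilon_i\phi(c_i)$. By (6), run c accepts exactly the $x_j$ with $j>c_i$.

*Step 2:* Put $\ell=\lceil\log_2(Z/G)\rceil$ and $N'=N+2q+2\ell$. Grow by $Y=Z/\psi(N')$, using ℓ pairs. Run c now has count $N'-2c_i=N_0+O(q^2)$ and $Q=Y+O(qG)$. Its limit (6) is

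$$Z\,\frac{N'-1}{N'-1-2c_i}\,\big(1+O(N_0^{-2})\big)=Z\Big(1+\frac{2c_i+o(1)}{N_0}\Big),$$

where the error tends to zero uniformly as $k\to\infty$.

*Step 3:* Present the weights

$$z_j=Z\Big(1+\frac{2j-1}{N_0}\Big)+x_j,\qquad j=q,q-1,\dots,1.$$

Since $x_j=o(Z/N_0)$, these weights decrease, and run c accepts exactly those with $j\le c_i$. All runs now have count $N'$. Over the three steps, Q has increased by $Y+\sum_jx_j+Z\phi(c_i)$. The common part $G+Y+\sum_jx_j$ is at most Z, and we grow it to $CZ$.

After Read$(i,Z)$, the runs are aligned with common part $CZ$. The coefficient $a_i$ has increased by Z, and the others are unchanged.

*Recursion.* Each read dilutes the earlier digits, so we restore them by a recursion in the style of the Tower of Hanoi. The operation Fill$(i,\Gamma)$ starts from runs aligned at $(G,a)$, where $\Gamma\ge\Lambda_iG$. It leaves them aligned with common part Γ, with $a_j=\varepsilon_j\Gamma$ for $j\le i$, and with the other coefficients unchanged.

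Fill$(0,\Gamma)$ just grows the common part to Γ. For $i\ge1$, Fill$(i,\Gamma)$ proceeds as follows.

1. Call Fill$(i-1,\Gamma')$ with $\Gamma'=C^2\Lambda_{i-1}G$. Afterward (7) holds with $\Gamma'$ in place of G, because $2q\sum_{j\ge i}a_j\le G=\varepsilon_i\Gamma'/C$.
2. Call Read$(i,Z)$ with $Z=\varepsilon_i\Gamma-a_i$. This is allowed because $Z\ge C^4\Lambda_{i-1}G-G\ge C\Gamma'$.
3. Call Fill$(i-1,\Gamma)$. This is allowed because the common part is now $CZ\le\Gamma/\Lambda_{i-1}$.

Our sequence is produced by Fill$(k,\Lambda_kN_0/2)$. It performs $q-1$ reads and $O(q)$ growing operations. The logarithms of the growth factors telescope, so the total number of pairs is $O(q^2+\log\Lambda_k)$. Since $\log\Lambda_k=5(q-1)\log C$, this is $O(q^2)$, as required.

Every digit is read at least once, and the decisions in Step 1 reveal it. There are therefore at least $(q+1)^k=n^{\Omega(\log n)}$ outputs. □
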